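# The Frozen Solution for Low-Density Parity-Check Codes of Large Degree on Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the free energy of regular low-density parity-check (LDPC) codes on Markov channels for decoders that need not be Bayes optimal. The channel has finite alphabets and is indecomposable. The decoding metric is finite-valued and satisfies a forgetting condition and a nondegeneracy condition. On any bounded range of inverse temperatures, and for sufficiently large fixed degrees with rate bounded away from 0 and 1, the free energy of all but at most four special codewords is given by a frozen solution in which hidden states are eliminated first. If freezing occurs inside that range, the formula extends to zero temperature and gives the exact threshold of maximum-metric decoding. This covers Viterbi decoding on a class of Gilbert–Elliott channels. The required degree must depend on the channel: for each pair of degrees there is a channel on which the formula fails.

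## 1 Introduction

Statistical physics predicts that LDPC codes have a glassy phase. For symmetric memoryless channels, Montanari [1] argued that the entropy of the replica symmetric (RS) solution vanishes at a positive temperature and that the system freezes below it. The free energy is then the *frozen solution*, obtained by optimizing the RS solution over the temperature (see also [2]). Neri et al. carried the replica analysis over to asymmetric channels [3] and to some channels with memory [4].

Mori and Tanaka [5] derived the RS solution for general Markov channels and pointed out two difficulties. The correctness of the frozen solution is unclear already for asymmetric memoryless channels. Moreover, with hidden states the frozen solution generally does not exist, because the states do not freeze. Both points matter for decoding. The ground state energy is the metric of the best incorrect codeword, so it decides the success of a decoder that uses an inexact channel model or the Viterbi approximation.

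Rigorous bounds and formulas for the conditional entropy of sparse graph codes, such as [6]–[8], concern the Bayes optimal posterior. Mismatched decoding on channels with memory has been analyzed for random codes [9]. Glassy order has been proved for a different model, in which the energy counts violated checks [10]. The closest work in method is that of Macris and Vuffray [11]. For the binary symmetric channel at high noise, they prove exactness of the Bethe free energy by expanding small polymers and estimating large ones separately.

In this paper, the temperature is applied to the metric of a codeword after the states have been summed or maximized out. We prove that the resulting frozen solution is exact for large fixed degrees, under the assumptions of Section 2. The code is linear, with no random coset, so the noise may depend on the transmitted codeword.

As in [11], we separate small and large sets of checks. The channel memory is expanded by a regenerative construction in the manner of [12], [13]. To reach the freezing point, we divide the partition function by its small-set part and compute two moments of the ratio over the channel noise. This is possible because the divisor is essentially a combination of functions of few output symbols.

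## 2 Markov channel and frozen solution

### 2.1 Codes, channels and metrics

The Tanner graph has $N$ variable nodes of degree $l$ and $M=Nl/r$ checks of degree $r$, with a uniformly random matching of sockets. Let $H$ be the parity-check matrix, $\mathcal C=\ker H$ and $R=1-l/r$. Put $\mathcal X=\{0,1\}$, $\sigma_i=(-1)^{x_i}$ and $\chi_v=\prod_{i\in v}\sigma_i$. Logarithms are natural, and $h$ is the binary entropy function.

A uniform codeword $x^0\in\mathcal C$ is transmitted and $y\in\mathcal Y^N$ is received. In state $s$ with input $x$, the channel emits $y$ and moves to $s'$ with probability $W(y\mid x,s)V(s'\mid y,x,s)$. The output and state alphabets are finite, and zero probabilities are allowed.

The channel is assumed *indecomposable* [14]: the influence of the initial state on the law of the state $d$ steps later tends to zero as $d\to\infty$, uniformly in the input. Independent uniform inputs then define a unique stationary process.

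A *metric* is a real function $U$ on finite words over $\mathcal X\times\mathcal Y$, with $U(\emptyset)=0$. Fix $L$, and choose for each $b\in\mathcal Y^L$ one word $a(b)\in\mathcal X^L$. The words $(a(b),b)$ are called *resets*. The metric is *regular* if, for some such choice and some $A<\infty$ and $0<\rho<1$,

$$
|U(w_1w_2w_3)-U(w_1w_2)-U(w_2w_3)+U(w_2)|\le A\rho^k \tag{1}
$$

whenever $w_2$ contains $k\ge0$ disjoint resets. Taking $w_2$ empty gives $|U(ww')-U(w)-U(w')|\le A$. In particular, changing one letter changes $U$ by a bounded amount.

The pair of channel and metric is *nondegenerate* if there are words $a,\xi,\xi'\in\mathcal X^t$, words $b,b'\in\mathcal Y^t$ and states $s,s'$ with the following properties. The state $s$ has positive stationary probability. On input $a$, the channel can move from $s$ to $s'$ while emitting $b$, and also while emitting $b'$. Finally,

$$
U(\xi,b)-U(\xi',b)-U(\xi,b')+U(\xi',b')>8A. \tag{2}
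$$

Thus the noise can change the decoder's preference between two words. Examples are given in Section 6.

With $\langle\cdot\rangle$ denoting linear span, define

$$
Z(\beta):=\sum_{x\in\mathcal C\setminus\langle x^0,\mathbf 1\rangle}e^{\beta U(x,y)}.
$$

The at most four omitted codewords are restored in Corollary 3.

### 2.2 RS solution

Let $Q=(Q_0,Q_1)$ be two laws on $[-1/r,1/r]$. Draw $n$ consecutive symbols $(x^0,y)$ of the stationary process. Draw independent messages $\hat m_{ij}\sim Q_{x^0_i}$ for $j=1,\dots,l$, and give $x\in\mathcal X^n$ the weight

$$
e^{\beta U(x,y)}\prod_{i,j}(1+\hat m_{ij}\sigma_i).
$$

Let $n\Lambda_n(Q)$ be the expected logarithm of the total weight. For a uniform site $i$, let $m$ be the weighted mean of $\sigma_i$ when the factor containing $\hat m_{i1}$ is deleted. Let $P_b$ be the law of $m$ given $x_i^0=b$. For $n=\infty$, define $\Lambda_n$ and $P_b$ as limits.

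*Density evolution* replaces $Q_b$ by the law of $m_1\cdots m_{r-1}$. Here $(b_j)$ is uniform with sum $b$ modulo 2, and the $m_j\sim P_{b_j}$ are conditionally independent. At a fixed point, put

$$
\Phi_n(\beta):=\Lambda_n(Q)+\frac lr\,\mathbb E\log\frac{1+m_1\cdots m_r}{2}-l\,\mathbb E\log(1+m\hat m). \tag{3}
$$

In the second term $(b_1,\dots,b_r)$ is uniform with even sum. In the third, $m\sim P_b$ and $\hat m\sim Q_b$ are independent given a uniform bit $b$.

Write $\Phi=\Phi_\infty$. When $\beta=1$ and $U$ is the log-likelihood, this is the RS functional of [5], with the forward and backward messages absorbed into $\Lambda_\infty$. Let $\varphi_n(\beta)$ be the value of $\Lambda_n$ at $\hat m=0$, and let $\varphi=\varphi_\infty$.

**Lemma 1.** *Let $U$ be regular and $B>0$. There is $c>0$ such that the following holds for large $r$, all $l<r$, $0\le\beta\le B$ and $1\le n\le\infty$. Density evolution is well defined and has a unique fixed point supported in $[-1/r,1/r]$, which it reaches from $\hat m=0$. Moreover, $\Phi_n\to\Phi$ uniformly and*

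$$
|\Phi_n(\beta)-\varphi_n(\beta)+(l/r)\log2|\le e^{-cr}. \tag{4}
$$

The main result is as follows.

**Theorem 2.** *Let the channel be indecomposable, the metric regular and the pair nondegenerate. For all $B,\eta>0$ there is $r_0$ such that, whenever $r\ge r_0$ and $\eta\le l/r\le1-\eta$,*

$$
\frac1N\log Z(\beta)\longrightarrow\beta\min_{0<\beta'\le\beta}\frac{\Phi(\beta')}{\beta'},\qquad 0<\beta\le B, \tag{5}
$$

*in probability as $N\to\infty$.*

*Suppose further that $\Phi(\beta)/\beta$ attains its minimum $e_g$ over $(0,B]$ at some $\beta_g<B$. Then $N^{-1}\log Z(\beta)\to\beta e_g$ for every $\beta\ge\beta_g$, and*

$$
\frac1N\max_{x\in\mathcal C\setminus\langle x^0,\mathbf 1\rangle}U(x,y)\longrightarrow e_g,
$$

*both in probability.*

By (4), at a fixed rate the further hypothesis holds for all large $r$ if

$$
\varphi(B)-B\varphi'(B)<(1-R)\log2. \tag{6}
$$

For each of the four words $x\in\langle x^0,\mathbf1\rangle$, the ratio $U(x,y)/N$ converges in probability to a constant $e(x)$, by (1) and Lemma 8 below. This gives the decoding threshold.

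**Corollary 3.** *Assume all hypotheses of Theorem 2, including $\beta_g<B$. Let $e^*$ be the largest of $e_g$, $e(\mathbf0)$ and, if $r$ is even, $e(\mathbf1)$ and $e(x^0+\mathbf1)$. The block error probability of the decoder that maximizes $U$ over $\mathcal C$ tends to 0 if $e(x^0)>e^*$, and to 1 if $e(x^0)<e^*$.*

Below, $c$ and $C$ are positive constants depending only on the channel, the metric, $B$ and $\eta$. They never depend on $l,r,n,N$. The symbol $\varepsilon$ denotes a quantity at most $e^{-cr}$. All three may change from line to line. We take $r$ large, then fix $n$, and then take $N$ large.

## 3 Expansion along the channel

Consider the laws on $\mathcal X^n$ of the form

$$
\nu(x)\propto\exp\Big\{\beta U\big(w\,(x,y)\big)+\sum_i\zeta_i\sigma_i\Big\},\qquad 0\le\beta\le2B,\quad|\zeta_i|\le2,
$$

where $y$ and the prefix $w$ are fixed. This class is closed under conditioning on an initial segment of $x$.

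Call $f$ *localized at $j$* if $|f|\le C$ and $|f(x)-f(x')|\le C\rho^k$ in the following situation: $x$ and $x'$ agree on an interval around $j$ which, on each side of $j$, contains $k$ disjoint resets or reaches the end of the chain.

**Lemma 4.** *There are $\kappa>0$ and $z>1$ such that, uniformly over this class, the following hold.*

*(a) Given any of the other bits, a bit takes each value with probability at least $\kappa$.*

*(b) If $f,f'$ are localized at $i,j$, then $|\mathrm{Cov}(f,f')|\le Ce^{-c|i-j|}$. Also $\mathrm{Var}\,U\le Cn$.*

*(c) If $w$ is empty and $\zeta=0$, then*

$$
\nu(\chi_v)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\psi(I,v\cap I),\qquad |\psi(I,\cdot)|\le\pi(I)z^{-4|I|}. \tag{7}
$$

*The sum is over families of disjoint intervals of $\mathbb Z$ that cover $v$ and have their right endpoints in $v$. The numbers $\pi(I)$ do not depend on $y$ or $\beta$, and $\sum_{I:\max I=i}\pi(I)\le1$ for each $i$. The weight $\psi(I,\cdot)$ depends on $y$ through at most $2|I|$ sites determined by $I$. Finally, $|\partial_\beta\psi(I,\cdot)|\le C_n|I|\pi(I)z^{-4|I|}$, with $C_n$ depending on $n$.*

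*Proof.* Part (a) holds because one letter changes $U$ by a bounded amount.

*Sampling.* Let $m_i$ be the conditional mean of $\sigma_i$ given the preceding bits. We sample from left to right, using i.i.d. *ranges* $k_i$ with a law $(\lambda_k)$ specified below. A site of range 0 receives a fair bit. Sites outside $[1,n]$ receive ranges, fair bits and arbitrary output symbols.

Divide $\mathbb Z$ into cells of length $L$. A cell is *forced* if all its ranges are 0 and its letters form a reset. Cells are forced independently with probability $(\lambda_0/2)^L$, whatever $y$ is.

The *$k$-past* of $i$ extends back to the start of the $k$th forced cell to the left of the cell of $i$. Let $m_i^{(k)}$ be the value of $m_i$ in the chain with everything to the left of the $k$-past deleted. Nothing is deleted if the $k$-past reaches site 0. By (1),

$$
|m_i^{(k)}-m_i|\le Ce^{-ck}. \tag{8}
$$

Choose $\lambda_k=Ce^{-ck}$ for $k>k_0$ so that it bounds $|m_i^{(k)}-m_i^{(k-1)}|$. Take $k_0$ so large that these $\lambda_k$ sum to at most $\kappa$. Put $\lambda_{k_0}=1-2\kappa$, and give the remaining mass to $\lambda_0$.

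At range $k_0$, draw $\sigma_i$ with mean $m_i^{(k_0)}/\lambda_{k_0}$. At range $k>k_0$, use the mean $(m_i^{(k)}-m_i^{(k-1)})/\lambda_k$. These means lie in $[-1,1]$ and average to $m_i$. Hence the sample has law $\nu$.

*Clans.* The *clan* of $i$ is the smallest interval with right endpoint $i$ that contains the $k_j$-past of each of its sites $j$. The event that the clan equals $I$, and on this event the bits in $I$, depend only on the randomness in $I$.

The length of a clan has a uniform exponential tail. Indeed, scan the cells leftwards, and let $k$ count the forced cells still required. A forced cell reduces $k$ by one. Any other cell replaces $k$ by its maximum with the ranges in that cell. The ranges have exponential tails, so for small $c$ the function $e^{ck}$ contracts in expectation outside a finite set. From that set, 0 is reached in boundedly many steps with probability bounded below.

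*Part (b).* Outside an event of probability $Ce^{-cd}$, the interval $[j-d,j+d]$ contains $cd$ forced cells on each side of $j$, and all its sites have clans shorter than $d$. A function localized at $j$ is therefore within $Ce^{-cd}$, in $L^1$, of a bounded function of the randomness in $[j-2d,j+d]$. Taking $d=\lfloor|i-j|/4\rfloor$ gives the covariance bound. By (1), the increment of $U$ caused by appending the $j$th letter is localized at $j$. Summing covariances gives the variance bound.

*Part (c).* Summing over an end site of a chain tilts the remaining chain by a function that is bounded below and localized at that end. By (b), deleting an end site at distance $d$ from $i$ thus changes the mean of $\sigma_i$ by at most $Ce^{-cd}$.

Apply this to the law conditioned on the bits before $i$. It follows that (8) remains true if, in the definition of $m_i^{(k)}$, we also delete the sites beyond $i+k$. Repeat the construction with this definition, and set

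$$
\psi(I,v):=\mathbb E\big[\chi_v\,1\{I\text{ is the clan of }\max I\}\big].
$$

Expose the clan of the rightmost site of $v$, then the clan of the rightmost site not yet covered, and so on. Independence gives the expansion in (7).

A one-site clan has weight zero, since its bit is fair. The other clans have total probability $1-\lambda_0<1$ and exponential tails. For $z$ close to 1 we can therefore take $\pi(I)$ to be $z^{4|I|}$ times the probability of the clan $I$ when $|I|\ge2$, and zero otherwise.

All ranges in a clan $I$ are at most $|I|$, which gives the claim about $y$. The law of the clan does not depend on $\beta$. Each of the $|I|$ sampling means has derivative at most $C_n$, because $m_i^{(k)}=m_i$ for $k\ge n$. This gives the last claim. ∎

*Proof of Lemma 1.* Messages in $[-1/r,1/r]$ produce fields $|\zeta_i|\le2$. By Lemma 4(a), $|m|\le\theta_0:=1-2\kappa$, so the new messages satisfy $|\hat m|\le\theta_0^{r-1}\le1/r$.

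By Lemma 4(b), the derivative of $m$ in a message at distance $d$ is at most $Ce^{-cd}$. Density evolution is therefore Lipschitz in the Wasserstein distance $\max_bW_1(Q_b,Q'_b)$, with constant $Clr\theta_0^{r-2}\le1/2$.

The estimate for deleting an end site shows that $P_b$ converges as $n\to\infty$, uniformly in $Q$ and $\beta$. By (1), $\Lambda_n$ converges with error at most $A\beta/n$. The fixed points and the values (3) therefore converge uniformly. Finally, $|\hat m|\le\theta_0^{r-1}$ gives (4). ∎

## 4 Expansion over the checks

Fix a multiple $n$ of $t$, and cut the $N$ sites into *blocks* of length $n$. The last block may be shorter, which affects no limit. Let $U_n$ be the sum of the metrics of the blocks. Then

$$
|U-U_n|\le AN/n. \tag{9}
$$

Let $Z_n(\beta)$ be $Z(\beta)$ with $U_n$ in place of $U$. Let $\nu_y(x)=e^{\beta U_n(x,y)}/Z^0(\beta)$ be the corresponding probability law on all of $\mathcal X^N$.

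A vector is *balanced* if its weight lies in $[\delta N,(1-\delta)N]$. A list of vectors is *generic* if all its nontrivial linear combinations are balanced. We fix $\delta>0$ so that $h(\delta)$ is a sufficiently small fraction of $\min(\eta,\kappa,c_1)$. Here $c_1$ is the constant of Lemma 9, which does not depend on $\delta$.

For a set $u$ of checks write $\partial u=H^{\mathsf T}u$. Put $N_0=\lfloor N/r^2\rfloor$ and

$$
\Delta(x):=2^M1\{x\in\mathcal C\}=\sum_u\chi_{\partial u}(x)=g(x)+D(x),
$$

where $g$ collects the terms with $|u|\le N_0$ or $|u|\ge M-N_0$. Then $|D|\le2^M$ and $\|g\|_\infty\le2e^{Nh(r^{-2})}$. For a list $a$, let $\Delta(a)=\prod_j\Delta(a_j)$. Put $\varpi=2$ for even $l$ and $\varpi=1$ for odd $l$.

### 4.1 Large sets of checks

**Lemma 5.** *Every generic list $a$ of at most four vectors satisfies $\mathbb E\Delta(a)\le e^{\varepsilon N}$. If $a$ has at most two members, and $F$ is a deterministic function supported on those $x$ for which $(a,x)$ is generic, then*

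$$
\mathbb E\Big[\Delta(a)\Big(\sum_xF(x)D(x)\Big)^2\Big]\le e^{-cN/r}\|F\|_1^2+2^Me^{2h(\delta)N}\|F\|_2^2. \tag{10}
$$

*Proof.* Take a generic list of $q\le4$ vectors. Let $p$ be the empirical law of its columns $\tau\in\mathbb F_2^q$. The labels of the check sockets are distributed as $lN$ independent samples from $p$, conditioned to have type $p$. The conditioning event has probability at least $(lN+1)^{-16}$.

A product of factors $\Delta$ and $D$, one for each vector, is a sum of characters indexed by arrays $(b_\alpha)_{\alpha\le M}$ with $b_\alpha\in\mathbb F_2^q$. Write the indicator of the type as a Fourier integral. The absolute value of the expected product is then at most

$$
(lN+1)^{16}\max_\vartheta\sum_{(b_\alpha)}\prod_\alpha|\hat p_\vartheta(b_\alpha)|^r,\qquad
\hat p_\vartheta(b):=\sum_\tau p(\tau)e^{\mathrm i\vartheta_\tau}(-1)^{b\cdot\tau},
$$

where the sum is over the arrays that occur.

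For $b\ne b'$, the event $(b+b')\cdot\tau=1$ has $p$-probability in $[\delta,1-\delta]$. Splitting the sum over this event and using the parallelogram identity gives

$$
|\hat p_\vartheta(b)|^2+|\hat p_\vartheta(b')|^2\le2\theta^2,\qquad\theta^2:=\delta^2+(1-\delta)^2<1.
$$

Thus $|\hat p_\vartheta(b)|\le\theta$ for all $b$ except possibly one value $b^*$. The sum over all arrays is at most $(1+16\theta^r)^M$, which proves the first claim.

If the product contains a factor $D$, every array has at least $N_0$ entries different from $b^*$. The sum is then at most $\theta^{rN_0/2}(1+16\theta^{r/2})^M\le e^{-cN/r}$. This bounds the terms of (10) for which $(a,x,x')$ is generic.

In the remaining terms, $x+x'$ belongs to a fixed set of at most $8e^{h(\delta)N}$ vectors. For these terms use $|D(x')|\le2^M$, $|D(x)|\le\Delta(x)+\|g\|_\infty$, the first claim, and $\sum_x|F(x)F(x+e)|\le\|F\|_2^2$. ∎

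**Lemma 6.** *With probability $1-o(1)$:*

*(G1) Every codeword other than $\mathbf0$ and $\mathbf1$ is balanced.*

*(G2) If $|u|\le N_0$, then $|\partial u|\ge r|u|/2$.*

*(G3) If $|\partial u|\le\log N$, then $|u|\le N_0$ or $|u|\ge M-N_0$.*

*On this event, $|\mathcal C|=\varpi2^{N-M}$.*

*Proof.* The first two properties are standard first moment estimates. A word of weight $j=\omega N$ is a codeword with probability at most

$$
(lN+1)\Big(\frac{1+|1-2\omega|^r}{2}\Big)^M.
$$

This beats the count $e^{Nh(\omega)}$ when $r^{-3}\le\min(\omega,1-\omega)\le\delta$.

For $\omega\le r^{-3}$, expose the $lj$ edges in turn. At least half must hit a check already used, which has probability at most $(8r\omega)^{lj/2}$. The sum of $(e/\omega)^j(8r\omega)^{lj/2}$ over these $j\ge1$ is $o(1)$. Weights near $N$ follow by complementation if $r$ is even. If $r$ is odd, every codeword has $1-\omega\ge1/r$. This proves (G1).

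If a set of $j$ checks violates (G2), at least $rj/4$ of its edges hit a variable already used. The union bound is

$$
\sum_{1\le j\le N_0}(eN/j)^j(32rj/N)^{rj/4}=o(1).
$$

For (G3), note that $2^{-N}\sum_x\chi_v(x)D(x)$ is the number of $u$ with $\partial u=v$ and $N_0<|u|<M-N_0$. Apply (10) with $a$ empty and $F=2^{-N}\chi_v$ restricted to balanced words. With high probability, these words contribute $o(1)$ simultaneously for all $|v|\le\log N$. The other words contribute $o(1)$ by (G1) and the bound on $\|g\|_\infty$. The number is therefore zero.

By (G2) and (G3), the equation $\partial u=0$ has exactly $\varpi$ solutions. This gives $|\mathcal C|$. ∎

### 4.2 Small sets of checks

Give each block its own copy of $\mathbb Z$, and apply (7) to $\nu_y(\chi_{\partial u})$. The *support* of a pair $(u,\mathcal I)$ consists of the neighbors of its checks and the sites of its intervals. A *polymer* $\gamma$ is such a pair with $1\le|u|\le N_0$ whose checks and intervals are connected through common sites.

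The weight of $\gamma$ is the product of its interval weights. Its length is $\ell(\gamma)=\sum_{I\in\mathcal I}|I|$. Let $\Xi(\beta)$ be the sum, over families of polymers with disjoint supports, of the product of their weights.

**Lemma 7.** *Assume (G2), and let $\beta,\beta'\le B$. For every $y$,*

$$
|\log\Xi(\beta)|\le\varepsilon N,\qquad|\nu_y(g)-\varpi\Xi(\beta)|\le e^{-cN/r}. \tag{11}
$$

*For $|p|,|p'|\le2$ there are coefficients $|c_{J,b}|\le e^{\varepsilon N}$, depending on the graph but not on $y$, such that*

$$
\Big|\Xi(\beta)^p\Xi(\beta')^{p'}-\sum_{|J|=N_0}\ \sum_{b\in\mathcal Y^J}c_{J,b}1\{y_J=b\}\Big|\le e^{-cN/r^2}. \tag{12}
$$

*Proof.* We use the Kotecký–Preiss theorem [15], [16] in the following form. Suppose that $\bar\psi(\gamma)$ bounds the absolute weight of $\gamma$, and that for every site $i$,

$$
\sum_{\gamma\ni i}\bar\psi(\gamma)e^{\varepsilon|\mathrm{supp}\,\gamma|}\le\varepsilon. \tag{13}
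$$

Then $\log\Xi$ is a sum over *clusters*, meaning connected finite multisets of polymers. Each term is a combinatorial coefficient times the product of the weights. With absolute coefficients, and with $\bar\psi$ in place of the weights, the clusters containing a given site sum to at most $\varepsilon$.

Take $\bar\psi(\gamma)=z^{-3\ell(\gamma)}\prod_I\pi(I)$. This keeps in reserve a factor $z^{-\ell}$ from (7). By (G2), $\ell\ge r|u|/2$ and $|\mathrm{supp}\,\gamma|\le3\ell$. For fixed $u$, summing over the intervals from right to left gives $\sum_{\mathcal I}\prod_I\pi(I)\le1$.

To sum over $u$, mark $i$ and all neighbors of $u$, and join consecutive marked sites within each interval. Since the polymer is connected, this yields a tree on $\{i\}\cup u$ rooted at $i$. Each tree edge is specified by a socket of the parent (or by $i$ itself), a displacement $d\in\mathbb Z$, and one of the $l$ checks at the site reached. The displacements satisfy $\sum|d|\le\ell$.

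There are at most $4^j$ plane trees with $j$ edges. Of the three factors $z^{-\ell}$ in $\bar\psi$, use one for $e^{\varepsilon|\mathrm{supp}\,\gamma|}$ and one for the displacements. Bound the third by $z^{-r|u|/2}$. The left side of (13) is then at most

$$
\sum_{j\ge1}\Big(4lr\,\frac{z+1}{z-1}\,z^{-r/2}\Big)^j.
$$

So (13) holds with $\varepsilon=z^{-r/4}$. Writing $\phi_X(y)$ for the term of the cluster $X$, and $\ell(X)$ for its total length, we obtain

$$
\log\Xi=\sum_X\phi_X,\qquad\sum_{X\ni i}\|\phi_X\|_\infty z^{\ell(X)}\le\varepsilon. \tag{14}
$$

This gives the first bound in (11).

The sum $\sum_{|u|\le N_0}\nu_y(\chi_{\partial u})$ consists of the polymer families with at most $N_0$ checks in total. Every other family has length at least $rN_0/2$, so these families contribute at most $z^{-rN_0/2}e^{\varepsilon N}$ to $\Xi$.

For even $l$, complementing $u$ leaves $\partial u$ unchanged, which gives the factor $\varpi=2$. For odd $l$, the complementary sets have $|\partial u|\ge N/2$. They are negligible because (7) gives $|\nu_y(\chi_v)|\le z^{-4|v|}$. This proves (11).

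For (12), insert (14) and expand the exponential. The sup norms of the resulting products, weighted by $z$ to the power of their total length, sum to at most $e^{\varepsilon N}$. Products of length greater than $N_0/2$ therefore contribute at most $z^{-N_0/2}e^{\varepsilon N}$. Each remaining product depends on at most $N_0$ output symbols. ∎

### 4.3 Bethe free energy

Define

$$
\tilde Z(\beta):=\varpi2^{-M}Z^0(\beta)\,\Xi(\beta).
$$

The *block graph* is obtained from the Tanner graph by contracting each block. Mark each block with its inputs, states and outputs. Balls in this graph are taken to include all neighbors of their checks.

**Lemma 8.** *The average over blocks of any bounded function of the marked ball of a fixed radius converges in probability. The limit is its mean on the tree whose blocks have independent stationary marks, conditioned on the parity checks. Moreover, $\Phi_n$ is continuously differentiable on $[0,B]$, and $N^{-1}\log\tilde Z(\beta)\to\Phi_n(\beta)$ in probability.*

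*Proof.* The balls around two independent uniform blocks are, with high probability, disjoint trees whose blocks are far apart along the channel. Let $S$ consist of their sites and the $d$ sites preceding each of their blocks.

The vector $x^0_S$ is uniform subject to the constraints given by all $\partial u\subseteq S$. By (G2) and (G3), it suffices to consider $|u|\le2|S|/r$. Delete from $u$ the checks belonging to the balls. If $j\ge1$ checks remain, their $rj$ edges end in $S$ or in at most $rj/2$ other sites. The expected number of such sets is $O(N^{j-rj/2})=o(1)$.

Thus the checks in the balls are the only constraints on $x^0_S$. Letting $d\to\infty$ and using indecomposability, we find that the two marked balls converge to independent copies of the stated tree. Chebyshev's inequality gives the first claim.

Run belief propagation on the finite block graph, with the updates of Section 2.2. The estimates in the proof of Lemma 1 make it a contraction in the sup norm on $|\hat m_e|\le1/r$. Its fixed point is smooth in $\beta$ and lies within $2^{-d}$ of the $d$th iterate from zero. At this fixed point put

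$$
\mathcal B=\sum_{\text{blocks }b}\log\sum_{x_b}e^{\beta U(x_b,y_b)}\prod_{e\ni b}(1+\hat m_e\sigma_e)
+\sum_{\text{checks }\alpha}\log\frac{1+\prod_{e\ni\alpha}m_e}{2}-\sum_e\log(1+m_e\hat m_e),
$$

where $\sigma_e$ is the spin at the edge $e$.

The partial derivatives of this expression in the messages vanish at the fixed point. Hence $\mathcal B'(\beta)$ is the sum of the block energies computed by belief propagation. By the first claim, $\mathcal B/N\to\Phi_n$. Also $\mathcal B'/N$ converges to a uniform limit of continuous functions of $\beta$. Integration shows that $\Phi_n$ is continuously differentiable.

Now give each block $b$ its own inverse temperature $\beta_b$. The cluster expansion is unaffected. By Lemma 4(c), clusters of length greater than $d$ contribute $o_d(1)$ to $\partial_{\beta_b}\log\tilde Z$, uniformly in $N$. The other contributing clusters use only checks in the ball of $d$ check steps around $b$.

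The same expansion applies when only the checks in this ball are retained. It then represents the exact partition function, because there are fewer than $N_0$ checks. If the ball is a tree, the logarithmic derivative of this partition function is the block energy after $d$ iterations of belief propagation.

All but $o(N)$ balls are trees, so $(\log\tilde Z)'=\mathcal B'+o(N)$ uniformly in $\beta$. At $\beta=0$ all polymer weights vanish, and $\log\tilde Z=\mathcal B+\log\varpi$. Integration completes the proof. ∎

## 5 Moment analysis

Near the freezing point, the entropy of $\nu_y$ is close to $M\log2$. Lemma 5 is then too weak to be applied to $\nu_y$ itself. Averaging over the channel noise supplies the missing entropy.

Let $\mathbb E_0$ refer to the following experiment, which does not involve the graph. The word $x^0$ is uniform on $\mathcal X^N$, the channel produces $y$, and $x^1$ is drawn from $\nu_y$. Below, $a$ denotes either the list $(x^0)$ or the list $(x^0,x^1)$.

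Divide the sites into windows of length $t$, and let $\mathbf s$ be the list of states at their boundaries. A window is *eligible* if its input and boundary states are those in the nondegeneracy condition. Let $2c_0$ be the stationary number of eligible windows per site.

**Lemma 9.** *There is $c_1>0$, independent of $\delta$, with the following properties for $\beta\le B$. Call $x$ light if $\nu_y(x)\le2^{-M}e^{c_1N/4}$.*

*(a) If at least $c_0N$ windows are eligible, then $\bar F(x):=\mathbb E_0[\nu_y(x)1\{x\text{ light}\}\mid a,\mathbf s]$ satisfies $\|\bar F\|_2^2\le2^{-M}e^{-c_1N/2}$.*

*(b) If the entropy of $\nu_y$ is at least $M\log2-c_1N/8$, then the words that are not light have $\nu_y$-mass at most $e^{-cN}$.*

*Proof.* There is a constant $\beta_0>0$ such that $\max_x\nu_y(x)\le2^{-M-\eta N/2}$ for $\beta\le\beta_0$. This gives (a) in that range.

For $\beta\ge\beta_0$, let $y,y'$ be conditionally independent given $(a,\mathbf s)$. Then

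$$
\|\bar F\|_2^2\le2^{-M}e^{c_1N/4}\,\mathbb E_0\Big[\sum_x\sqrt{\nu_y(x)\nu_{y'}(x)}\ \Big|\ a,\mathbf s\Big]. \tag{15}
$$

Suppose that $y=b$ and $y'=b'$ on some window. Condition on the preceding bits of $x$. By (1) and (2), the odds of $\xi$ against $\xi'$ in this window differ by a factor at least $e^c$ between $\nu_y$ and $\nu_{y'}$. All four probabilities are at least $\kappa^t$. The Bhattacharyya coefficient of the two conditional laws on the window is therefore at most $1-c$. Summing from right to left bounds the sum in (15) by $(1-c)^k$, where $k$ is the number of such windows.

Given $x^0$ and $\mathbf s$, the outputs in different windows are independent. Conditioning also on $x^1$ multiplies their law by $\nu_y(x^1)$, which changes by a bounded factor when one window changes. In an eligible window, each of $b$ and $b'$ thus has probability at least $c$, given all other windows. Hence $k$ dominates a binomial variable with $\lceil c_0N\rceil$ trials and constant success probability. The expectation in (15) is at most $e^{-c_1N}$ for a suitable $c_1$, which proves (a).

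For (b), Lemma 4(b) bounds the variance of $U_n$ by $CN$ at all inverse temperatures up to $2B$. The centered logarithmic moment generating function of $\log\nu_y(x)$ is therefore at most $CN\tau^2$ for $0\le\tau\le1$. Apply the Chernoff bound. ∎

Let $S_n=\varphi_n-\beta\varphi_n'$ be the mean entropy per site of a block. Then $S_n(0)=\log2$ and $-C\le S_n'\le0$. Put

$$
\beta_1:=\max\{\beta\le B:S_n(\beta)\ge(l/r)\log2-c_1/16\}.
$$

Let $\mathcal E$ be the event on which:

- (G1)–(G3) hold and $x^0\notin\{\mathbf0,\mathbf1\}$;
- at least $c_0N$ windows are eligible;
- the entropy condition of Lemma 9(b) holds at $\beta_1$, and hence at every $\beta\le\beta_1$.

By Lemmas 6 and 8, $\mathbb P(\mathcal E)\to1$. The last two conditions involve only $(x^0,\mathbf s,y)$. Define

$$
\mu_x(\beta):=\frac{e^{\beta U_n(x,y)}}{\tilde Z(\beta)}=\frac{2^M\nu_y(x)}{\varpi\Xi(\beta)},\qquad X(\beta):=\frac{Z_n(\beta)}{\tilde Z(\beta)}.
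$$

**Lemma 10.** *Let $\beta,\beta'\le\beta_1$. Let $\Theta=f(y)\Xi(\beta)^p\Xi(\beta')^{p'}$, where $|p|,|p'|\le1$ and $f$ is independent of the graph and bounded uniformly in $N$. Then*

$$
\mathbb E[1_{\mathcal E}\Theta X(\beta)]=\mathbb E[1_{\mathcal E}\Theta]+o(1), \tag{16}
$$

$$
\mathbb E\Big[1_{\mathcal E}\sum_{x^1\in\mathcal C\setminus\langle x^0,\mathbf1\rangle}\ \sum_{x\in\mathcal C\setminus\langle x^0,x^1,\mathbf1\rangle}\mu_{x^1}(\beta)\mu_x(\beta)\Big]=1+o(1). \tag{17}
$$

*Proof.* On (G1)–(G3), the true law has density $\Delta(x^0)/\varpi$ with respect to the law in which the graph and the experiment $\mathbb E_0$ are independent. By (G1), the exclusions in the sums over codewords say exactly that the lists are generic.

For (17), subtract $\mathbb E[1_{\mathcal E}X(\beta)]$, which equals $1+o(1)$ once (16) is proved. Both claims then amount to

$$
\mathbb E\,\mathbb E_0\Big[1_{\mathcal E}1\{a\text{ generic}\}\,\Delta(a)\,\Theta'\Big(\sum_{x:(a,x)\text{ generic}}\nu_y(x)\Delta(x)-\varpi\Xi(\beta)\Big)\Big]=o(1). \tag{18}
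$$

Here the outer expectation is over the graph. The factor $\Theta'$ has the same form as $\Theta$, with exponents at most 2 in absolute value. In particular, $|\Theta'|\le e^{\varepsilon N}$.

Let $T$ be the set of light $x$ for which $(a,x)$ is generic. The nongeneric words have mass at most $8e^{h(\delta)N}(1-\kappa)^N$. With Lemma 9(b), this gives $\nu_y(T^c)\le e^{-cN}$. The difference in (18) equals

$$
\sum_{x\in T}\nu_yD+\sum_{\substack{x\notin T\\(a,x)\text{ generic}}}\nu_y\Delta-\sum_{x\notin T}\nu_yg+\big(\nu_y(g)-\varpi\Xi\big).
$$

By Lemma 5 and (11), the last three terms contribute at most

$$
e^{\varepsilon N}\big(e^{-cN}+\|g\|_\infty e^{-cN}+e^{-cN/r}\big)=o(1).
$$

In the first term, replace the powers of $\Xi$ by their expansion (12). We have

$$
\Big|\sum_T\nu_yD\Big|\le\sum_T\nu_y\Delta+|\nu_y(g)|+\|g\|_\infty\nu_y(T^c),
$$

so the replacement costs at most $e^{\varepsilon N-cN/r^2}=o(1)$.

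For each $(J,b)$, now average over $y$ with $(a,\mathbf s)$ fixed. The result is $c_{J,b}\sum_xF(x)D(x)$, where $F$ does not depend on the graph and $|F|\le\|f\|_\infty\bar F$. Lemma 9(a), Lemma 5 and the Cauchy–Schwarz inequality give

$$
\mathbb E\Big[\Delta(a)\Big|\sum_xF(x)D(x)\Big|\Big]\le e^{-cN/r}.
$$

There are at most $\exp(CNr^{-2}\log r)$ pairs $(J,b)$, and $|c_{J,b}|\le e^{\varepsilon N}$. For large $r$ their total contribution is $o(1)$. ∎

**Lemma 11.** *If $0<\beta<\beta'\le\beta_1$ and $\Phi_n(\beta')/\beta'<\Phi_n(\beta)/\beta$, then $X(\beta)\to1$ in probability.*

*Proof.* Partition $\mathcal C\setminus\langle x^0,\mathbf1\rangle$ into classes modulo $\langle x^0,\mathbf1\rangle$. Each class has at most four words. Let $\mathbb Q$ be the measure on outcomes together with one marked class, weighted by $1_{\mathcal E}\mu$, where $\mu$ is the sum of $\mu_x(\beta)$ over the marked class. Write $X=X(\beta)$. By Lemma 10, $\mathbb Q$ has total mass $1+o(1)$, and

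$$
\mathbb Q[X-\mu]=1+o(1). \tag{19}
$$

We first show that $\mu\to0$ in $\mathbb Q$-measure. Put $\tau=\beta'/\beta>1$ and $\Gamma=\tilde Z(\beta')/\tilde Z(\beta)^\tau$. By Lemma 8, $N^{-1}\log\Gamma\to-2\gamma$ in probability for some $\gamma>0$. This quantity is bounded on $\mathcal E$.

For any fixed $K>0$, apply (16) to $\Theta=(\Gamma e^{\gamma N})^{K/N}$. This gives

$$
\mathbb Q(\Gamma\ge e^{-\gamma N})\le\mathbb Q[\Theta]=e^{-K\gamma}+o(1).
$$

Since $K$ is arbitrary, the left side tends to zero. Next, $\mu_x(\beta)^\tau/\Gamma=\mu_x(\beta')$. Therefore (16) at $\beta'$ gives

$$
\mathbb Q[\mu^{\tau-1}/\Gamma]\le4^{\tau-1}\,\mathbb E[1_{\mathcal E}X(\beta')]=O(1).
$$

These two bounds imply that $\mu\to0$ in $\mathbb Q$-measure.

By definition, $\mathbb Q[1/X]\le1$. Together with (19), this shows that the nonnegative variable

$$
X-\mu+\frac1X=2-\mu+\frac{(X-1)^2}{X}
$$

has $\mathbb Q$-integral at most $2+o(1)$. Hence $X\to1$ in $\mathbb Q$-measure. For every $\omega>0$,

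$$
\mathbb P(|X-1|\le\omega)\ge\frac{\mathbb Q(|X-1|\le\omega)}{1+\omega}=\frac{1-o(1)}{1+\omega}.
$$

As $\omega$ can be taken arbitrarily small, the claim follows. ∎

*Proof of Theorem 2.* Put $G(\beta)=\Phi_n(\beta)/\beta$. Since $\Phi_n(0)=R\log2>0$, the function $G$ has a smallest minimizer $\beta_*$ on $(0,B]$.

We claim that $\beta_*\le\beta_1$. Only the case $\beta_1<B$ needs proof. The bounds on $S_n'$ give a constant $c_2>0$ such that $\beta_1\ge2c_2$ and $S_n\le(l/r)\log2-c_1/32$ on $[\beta_1-c_2,B]$. On this interval,

$$
\frac{d}{d\beta}\,\frac{\varphi_n(\beta)-(l/r)\log2}{\beta}=\frac{(l/r)\log2-S_n(\beta)}{\beta^2}\ge\frac{c_1}{32B^2}.
$$

By (4), for large $r$ we obtain $G(\beta)>G(\beta_1-c_2)$ for all $\beta\in[\beta_1,B]$. This proves the claim.

Lemma 11 with $\beta'=\beta_*$, together with Lemma 8, now gives $N^{-1}\log Z_n(\beta)\to\Phi_n(\beta)$ for $\beta<\beta_*$. The same holds at $\beta_*$, because $N^{-1}\log Z_n$ is uniformly Lipschitz. The function $\beta^{-1}\log Z_n(\beta)$ is nonincreasing, so $G$ is nonincreasing on $(0,\beta_*]$.

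Suppose that $\beta_*<B$. Then $\Phi_n'(\beta_*)=G(\beta_*)$. Let $U_{\max}$ be the largest value of $U_n$ among the words summed in $Z_n$. For $\beta_-<\beta_*\le\beta$,

$$
\frac{\log Z_n(\beta_*)-\log Z_n(\beta_-)}{\beta_*-\beta_-}\le U_{\max}\le\frac{\log Z_n(\beta)}{\beta}\le\frac{\log Z_n(\beta_*)}{\beta_*}. \tag{20}
$$

Divide by $N$, let $N\to\infty$, and then let $\beta_-\uparrow\beta_*$. Both ends tend to $G(\beta_*)$. This proves (5) with $Z_n$ and $\Phi_n$ in place of $Z$ and $\Phi$.

No condition on $r$ has involved $n$. We may therefore let $n\to\infty$, and (9) and Lemma 1 give (5).

Finally, if $\beta_g<B$, the limit in (5) equals $\beta e_g$ on $[\beta_g,B]$. Apply (20) to $Z$, with $\beta_g$ and $B$ in place of $\beta_-$ and $\beta_*$. This gives the remaining assertions. ∎

## 6 Examples

**Metrics of finite range.** A sum of a fixed real function of boundedly many consecutive letters is regular. This includes finite-valued metrics for memoryless and intersymbol-interference channels. When both channel and metric are memoryless, (2) holds for large $t$ if one input can produce two outputs whose metric log-likelihood ratios differ.

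**Hidden states.** Let $K$ be a strictly positive channel kernel, not necessarily the true one, and let $V_0$ be a strictly positive initial law. For $\gamma>0$ put

$$
U(x,y)=\log\sum_{s}V_0(s_1)\prod_iK(y_i,s_{i+1}\mid x_i,s_i)^\gamma.
$$

Positive matrices contract Hilbert's projective metric [17]. Hence (1) holds with $k$ replaced by the length of $w_2$.

Apart from the omitted codewords, $Z(1)$ is the joint partition function of codewords and states at inverse temperature $\gamma$. Under the hypotheses of Theorem 2, its exponent is

$$
\min_{0<m\le1}\frac{\Phi(m)}{m}.
$$

This formula replaces the frozen solution whose absence is noted in [5]. The number $m$ plays the role of the Parisi parameter. The codeword freezes, while the states remain at inverse temperature $\gamma$.

**Viterbi decoding.** Consider a Gilbert–Elliott channel with a good state $\mathrm g$, a bad state $\mathrm b$, and error probabilities $0<p_{\rm g}<p_{\rm b}<1/2$. Assume that the initial and transition probabilities are positive and that

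$$
V_{\rm bb}\,p_{\rm b}>V_{\rm gg}\,p_{\rm g},\qquad V_{\rm bb}V_{\rm gg}\ge V_{\rm bg}V_{\rm gb}.
$$

Let $U(x,y)$ be the maximum, over state paths, of the joint log-probability of the path and the error pattern $x+y$.

Inside a run of errors, an excursion from $\mathrm b$ is strictly worse than staying there. Initial and final stays in $\mathrm g$ on an optimal path have bounded length. Every optimal path therefore passes through $\mathrm b$ at the middle of a sufficiently long run. Taking such runs as resets, the left side of (1) is bounded, and it vanishes for $k\ge1$. Condition (2) holds for large $t$ with $\xi=b=\mathbf0$ and $\xi'=b'=\mathbf1$.

Each additional error lowers $U$ by at least $\log((1-p_{\rm b})/p_{\rm b})$. Consequently the entropy in (6) tends to zero as $B\to\infty$. A monotone coupling of the error patterns also shows that $e(\mathbf0)$, $e(\mathbf1)$ and $e(x^0+\mathbf1)$ are smaller than $e(x^0)$. Thus, at any fixed rate in $(0,1)$ and all sufficiently large degrees, this decoder succeeds if $e(x^0)>e_g$ and fails if $e(x^0)<e_g$.

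**Differential channels.** Suppose that $U(x+\mathbf1,y)=U(x,y)$. Then $\hat m=0$ is a fixed point for all degrees, and $\Phi=\varphi-(l/r)\log2$ exactly. Once $r\ge r_0$, the limit (5) depends on the degrees only through the rate. These channels also show that $r_0$ cannot be chosen independently of the channel.

**Theorem 12.** *For every $l<r$ there is an indecomposable channel with a regular, nondegenerate maximum-likelihood metric for which (5), with $\Phi$ evaluated at the fixed point $\hat m=0$, is false at $\beta=1$.*

*Proof.* Choose $q'<q<l/r$ so close to $l/r$ that

$$
d:=q'-\frac lr\big(1-(1-q')^r\big)>0.
$$

Let erasures form a stationary two-state Markov chain with positive transitions, in which one symbol is erased with probability $q$ and two consecutive symbols with probability $q'$. At an unerased site, let $y_i=x_i+x_{i-1}+z_i$, where the $z_i$ are independent Bernoulli$(p)$ variables with $0<p<1/2$.

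Let $U$ be the sum of the log-probabilities of the values $y_i+x_i+x_{i-1}$ over unerased sites $i\ge2$. This metric has finite range and is invariant under complementation. It satisfies (2) for large $t$, with $\xi$ constant, $\xi'$ alternating, $b=\mathbf0$ and $b'=\mathbf1$. Summing over the differences $x_i+x_{i-1}$ gives

$$
\Phi(1)=(q-l/r)\log2<0.
$$

The right side of (5) is therefore negative.

The set $T=\{i:y_i\text{ and }y_{i+1}\text{ are erased}\}$ is independent of the graph. With high probability it has $q'N+o(N)$ sites and meets $M(1-(1-q')^r)+o(N)$ checks. At least $2^{dN-o(N)}$ codewords are therefore supported on $T$. Adding any of them to $x^0$ leaves $U$ unchanged. Hence, with high probability,

$$
\frac1N\log Z(1)\ge d\log2-h(p)-o(1),
$$

which is positive for small $p$. ∎

We have not computed $r_0$, and Theorem 2 does not decide the question for a given channel at small degrees such as $(3,6)$. Metrics taking the value $-\infty$, such as the exact log-likelihood of the trapdoor channel, also remain outside its scope.
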